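# Truthful Learning without Public Features: Random Dictatorship, Collaboration and Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning one model from strategic agents, without payments, when each agent wants a small loss on her own data. Existing truthful regression mechanisms require the features to be public. We determine what remains possible when agents can misreport features as well as labels, allowing arbitrary randomization and asking for truthfulness only in expectation. For smooth learning problems with at least two parameters that satisfy an irreducibility condition, every truthful and unanimous mechanism has the same expected losses as a random dictatorship. The result holds on arbitrarily small neighborhoods of a data distribution, assumes no regularity of the mechanism, and covers least squares and logistic regression. For least squares, it follows that the expected risk does not improve with the number of agents. With unit-norm features whose second moments are at least $\rho I_d$, the optimal approximation ratio tends to $1/\rho-d+2$ as the number of agents grows. Without an eigenvalue lower bound, no finite ratio is possible, even for two agents in the plane.

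## 1 Introduction

When one model is trained for several parties, each party may alter its data to pull the model toward its own needs. Incentive compatible learning looks for training procedures under which this never pays (Perote and Perote-Peña, 2004; Dekel et al., 2010; Chen et al., 2018). This paper characterizes such procedures when the learner cannot inspect the data at their source, as in federated learning.

**Problem Setup.** There are $n$ agents. Agent $j$ holds data that define a loss function on $\mathbb R^d$ with minimizer $\theta_j$. A mechanism receives reported data and outputs a random parameter $\hat\beta$. It is *truthful* if no misreport lowers an agent's expected loss. It is *unanimous* if it returns the minimizer when all agents report the same data. A *random dictatorship* returns $\theta_j$ with a fixed probability $p_j$. It has both properties, but it ignores the data of all agents except one.

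**Learning with Public Features.** Much more is possible if only labels are private. With one observation per agent, least absolute deviations is strategyproof (Dekel et al., 2010). A leverage-weighted version approximates the squared loss within the optimal factor $d+1$, with no spectral condition (Huang et al., 2026). If all agents share one public design, the coordinate-wise median of their whitened least-squares fits is truthful, and its error under Gaussian noise decays as $1/n$.

**Relaxing Public Features.** Private features make the curvature of each loss private. On the domain of quadratic preferences, deterministic mechanisms are then dictatorial (Border and Jordan, 1983; Zhou, 1991). Randomization appears to offer a way out. Noise in $\hat\beta$ is costly to the agents, so it could replace a payment, and its direction could be used to elicit their curvature.

Known impossibility theorems for randomized mechanisms do not exclude this. They require all utility functions on the outcomes, or all convex preferences. A least-squares agent cares about only two moments of $\hat\beta$. This leaves the following question, which to our knowledge has been open even for two agents in the plane: *can any randomized mechanism combine private datasets truthfully, other than by choosing a dictator?* We show that the answer is no.

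### 1.1 Overview of Results

**Theorem (Informal).** *Consider a smooth learning problem with $d\ge2$ parameters that does not split into independent blocks. On any open convex set of data distributions, every truthful and unanimous mechanism has the expected losses of a random dictatorship. In particular:*

1. ***Collaboration:*** *For least squares with i.i.d. data, $n$ agents obtain exactly the expected risk of one agent.*
2. ***Conditioning:*** *With unit-norm features and second moments at least $\rho I_d$, the optimal approximation ratio is $1/\rho-d+2$, up to a factor $1-1/n$.*
3. ***Sharpness:*** *For generalized linear models, other mechanisms exist exactly when $d=1$ or the feature set splits.*

### 1.2 Background

Dekel et al. (2010) and Chen et al. (2018) study regression with public features. Huang et al. (2026) determine the optimal squared-loss ratio for single observations. Meir et al. (2011) prove lower bounds for randomized classification mechanisms on specially constructed classes. El-Mhamdi et al. (2023) quantify the manipulability of the geometric median for voters with Mahalanobis preferences.

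The closest results come from social choice. Gibbard (1977) characterizes randomized ordinal voting rules. Hylland (1980) derives random dictatorship for unrestricted cardinal utilities on a finite set; see Dutta et al. (2007). Dutta et al. (2002) derive it in Euclidean space, for ordinal mechanisms on all continuous, strictly convex, single-peaked preferences. Border and Jordan (1983) need only quadratic preferences, but treat deterministic rules. Our theorem allows randomized, cardinal mechanisms on a finite-dimensional domain that can be arbitrarily small.

We use the convex-analytic description of truthfulness (Rochet, 1987) and the standard induction that merges two voters (see Sen, 2001). Differential arguments were applied to smooth cardinal rules by Barberà et al. (1998). Here the mechanism need not be smooth.

### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $D$ for the Jacobian. "Almost every" refers to Lebesgue measure. In the proofs, constants in $O(\cdot)$ are uniform on compact sets of types.

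## 2 Problem Setup

Fix infinitely differentiable base losses $\ell=(\ell_1,\dots,\ell_N):\mathbb R^d\to\mathbb R^N$, and let $J=D\ell$. An agent's *type* is a vector $w$ in a nonempty open convex cone $U\subseteq\mathbb R^N$. Her loss is
$$L_w(\beta)=\langle w,\ell(\beta)\rangle .$$
For instance, $\ell_i$ may be the loss on example $i$, and $w_i$ its frequency in her data. A mechanism defined on normalized types is extended to the cone by ignoring scale.

**Regularity Assumptions.** We assume the following throughout.

**Assumption 1.** *For every $w\in U$, the loss $L_w$ has a unique global minimizer $\theta(w)$, which is continuous in $w$. The Hessian $H_w=\nabla^2L_w(\theta(w))$ is positive definite, and $J(\theta(w))$ has rank $d$.*

The losses need not be convex. If they are, continuity of $\theta$ follows from the implicit function theorem. We write
$$h(w)=\min_\beta L_w(\beta),\qquad g(w)=\ell(\theta(w)).$$

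**Mechanisms.** A mechanism maps each profile in $U^n$ to a distribution of $\hat\beta$ under which $\ell$ is integrable. Its *loss map* is $M(w_1,\dots,w_n)=\mathbb E\,\ell(\hat\beta)$.

**Definition 1.** A map $M:U^n\to\mathbb R^N$ is:

- *truthful* if $\langle w_j,M(w_j,w_{-j})\rangle\le\langle w_j,M(w_j',w_{-j})\rangle$ for all $j$, $w_j$, $w_j'$ and $w_{-j}$;
- *unanimous* if $M(w,\dots,w)=g(w)$ for all $w$;
- a *random dictatorship* if $M(w_1,\dots,w_n)=\sum_jp_j\,g(w_j)$ for a fixed probability vector $p$.

We apply the first two terms to a mechanism through its loss map.

**Performance Measures.** For nonnegative losses, a mechanism has *approximation ratio* $\alpha$ if its expected total loss is at most $\alpha\cdot\mathrm{OPT}$ on every profile. Here $\mathrm{OPT}$ is the smallest total loss of a single parameter.

## 3 Methodologies

The main case is two agents, with types $u$ and $v$. Their expected losses are $c_1=\langle u,M\rangle$ and $c_2=\langle v,M\rangle$. Truthfulness makes $M$ a gradient in each type. Since both agents receive the same model, the two gradients agree:
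$$\nabla_uc_1=M=\nabla_vc_2. \tag{1}$$

**A Transport Identity.** The vector $\Psi=\nabla_vc_1$ measures the effect of the second report on the first agent. Identity (1) implies
$$\Psi(v+t(u-v),v)=t\,\Psi(u,v),\qquad 0<t\le1. \tag{2}$$
Thus this effect is determined by profiles at which the agents almost agree. At such profiles, unanimity forces a change that preserves $\theta(v)$ to have only a second-order effect. Letting $t\to0$ shows that the mechanism sees each type only through its minimizer.

**Rigidity.** Truthfulness also requires the response to an agent's minimizer to be self-adjoint in the geometry $\|\cdot\|_{H_w}$ of her loss. A mechanism that sees only the minimizer must meet this requirement for all compatible Hessians at once. Under the next assumption, the response must then be a scalar.

## 4 Our Structural Assumption: Irreducibility

**Assumption 2 (Irreducibility).** *Let $\vartheta\in\theta(U)$ and $W\in\mathbb R^{d\times d}$. If $H_wW$ is symmetric for every $w\in U$ with $\theta(w)=\vartheta$, then $W$ is a multiple of the identity.*

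Such a $W$ is diagonalizable, and its eigenspaces are orthogonal for every one of these Hessians. The assumption therefore says that no change of basis makes them simultaneously block diagonal.

A finite spanning set $\mathcal X\subset\mathbb R^d$ is *connected* if there is no decomposition $\mathbb R^d=E\oplus F$ into nonzero subspaces with $\mathcal X\subset E\cup F$. Any $d+1$ vectors in general position are connected.

### 4.1 Examples of Assumption 2

Appendix A verifies both assumptions in each example.

**Example 1 (Least Squares).** A dataset $(X,y)$ with $m\ge d$ rows has type $(\Sigma,b)=(X^\top X/m,\,X^\top y/m)$. Up to a constant, its mean squared error is $\beta^\top\Sigma\beta-2b^\top\beta$. Take $\ell(\beta)=(\beta\beta^\top,-2\beta)$ and $U=\mathcal D\times\mathbb R^d$, where $\mathcal D$ is any nonempty open convex cone of positive definite matrices.

**Example 2 (Generalized Linear Models).** Let $\mathcal X$ be connected, and let $\mathcal Y\subset\mathbb R$ be finite with $|\mathcal Y|\ge2$. Take $\ell_{x,y}(\beta)=\psi(x^\top\beta)-y\,x^\top\beta$, with $\psi$ smooth and $\psi''>0$. Let $U$ be any nonempty open convex cone of positive weights for which minimizers exist. For logistic regression with $\mathcal Y=\{0,1\}$, they exist for all positive weights.**Example 3 (Absolute Loss with Public Features).** Let every agent's feature be uniform on a public connected set $\mathcal X$. Given $x$, her label is a mixture of $\mathcal N(k,1)$, $k\in\{1,2,3\}$, with private positive weights that may depend on $x$. Her loss is $\mathbb E|y-x^\top\beta|$. Here the labels alone make the curvature private.

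## 5 Results for General Losses

### 5.1 Characterization

**Theorem 1 (Random Dictatorship).** *Suppose that $d\ge2$ and Assumptions 1 and 2 hold. For every $n$, a map $M:U^n\to\mathbb R^N$ is truthful and unanimous if and only if it is a random dictatorship.*

**Discussion.** The theorem assumes no continuity, measurability, anonymity or equivariance. Since $M$ is an arbitrary vector-valued map, it also covers unanimous learners whose outputs may leave the model class. Appendix B.4 shows that the conclusion persists if the mechanism uses more of a dataset than its type.

### 5.2 Finite Datasets and Approximate Truthfulness

Suppose that $\ell\ge0$ and $U\subseteq(0,\infty)^N$. Let $\mathcal T$ be the set of probability vectors in $U$. Its subset $\mathcal T_m=\mathcal T\cap\frac1m\mathbb Z^N$ represents datasets of size $m$.

Call a mechanism on $\mathcal T_m^n$ *$\eta$-admissible* if two conditions hold:

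- No misreport lowers an agent's expected loss by more than $\eta$.
- When all agents report $w$, the expected value of $L_w(\hat\beta)$ is at most $h(w)+\eta$.

**Theorem 2 (Stability).** *In this setting, assume the hypotheses of Theorem 1. Fix $n$, a compact set $\mathcal K\subset\mathcal T$, and $\varepsilon>0$. There are $m_0$ and $\eta>0$ such that, for $m\ge m_0$, every $\eta$-admissible mechanism has a probability vector $p$ with*
$$\Big|M(w_1,\dots,w_n)-\sum_jp_j\,g(w_j)\Big|\le\varepsilon\qquad\text{on }(\mathcal K\cap\mathcal T_m)^n .$$

**Discussion.** The proof is by compactness and gives no explicit rate. For least squares no limit in $m$ is needed, as the next section shows.

## 6 Results for Linear Model

Throughout this section, $d\ge2$. Each agent reports $m\ge d$ feature–label pairs and cares about the mean squared error on her true dataset. We write $\Sigma_j$ for her second moment matrix and $\theta_j$ for her least-squares fit.

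### 6.1 No Gain from Collaboration

**Theorem 3 (Least Squares).** *Let a mechanism be truthful and unanimous on all datasets with $\Sigma_j\in\mathcal D$, where $\mathcal D$ is as in Example 1.*

- ***Moments:*** *There is a fixed probability vector $p$ such that, on every profile,*
$$\mathbb E\hat\beta=\sum_jp_j\theta_j,\qquad \mathbb E\hat\beta\hat\beta^\top=\sum_jp_j\theta_j\theta_j^\top .$$
- ***Risk:*** *Suppose that $\mathcal D$ contains all positive definite matrices and $m\ge d+2$. Let all $nm$ observations be i.i.d., with $x\sim\mathcal N(0,\Sigma_0)$, $\Sigma_0\succ0$, and $y\mid x\sim\mathcal N(x^\top\beta_0,\sigma^2)$. Then, for every $n$,*
$$\mathbb E\|\hat\beta-\beta_0\|_{\Sigma_0}^2=\frac{\sigma^2d}{m-d-1}.$$

**Discussion.** Pooled least squares has risk $\sigma^2d/(nm-d-1)$, so truthfulness forfeits the whole gain from pooling. The mechanism is also not robust to a single outlier: an agent with $p_j>0$ can make every other agent's expected loss arbitrarily large.

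The cone $\mathcal D$ may be arbitrarily narrow. Thus the truthful median for a common public design has no extension to any neighborhood of that design.

The conclusion must be stated in terms of moments. Let $\bar\theta$ be the average of the $\theta_j$. Output $\bar\theta$ with probability $1-\delta$, and otherwise output $\bar\theta+\delta^{-1/2}(\theta_j-\bar\theta)$ for a uniform $j$. This has the moments of uniform random dictatorship. Our lower bounds accordingly concern expected loss, and not its quantiles.

### 6.2 Approximation Ratio

The scale of a loss cannot be elicited, which would make a lower bound trivial. We therefore require all feature vectors to have unit norm.

**Theorem 4 (Optimal Ratio).** *Let $n\ge2$ and $0<\rho<1/d$. Consider datasets with unit-norm features and $\Sigma_j\succeq\rho I_d$. The optimal approximation ratio $\alpha_n$ of truthful mechanisms satisfies*
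$$\Big(1-\frac1n\Big)\Big(\frac1\rho-d+2\Big)\le\alpha_n\le\frac1\rho-d+2 .$$
*Without the eigenvalue lower bound, no truthful mechanism has a finite ratio.*

**Discussion of Optimality.** Unanimity is not assumed here. Uniform random dictatorship achieves the upper bound, so it is asymptotically optimal, including the constant.

## 7 Results for Generalized Linear Model

**Theorem 5 (Dichotomy).** *Let $n\ge2$, and consider Example 2 with an arbitrary finite spanning set $\mathcal X$. Every truthful and unanimous mechanism has the loss map of a random dictatorship if and only if $d\ge2$ and $\mathcal X$ is connected.*

**Discussion.** The possible examples are public in this theorem, and only their frequencies are private. It applies, for instance, to logistic regression with an intercept and one feature taking three values. It also applies to Bradley–Terry estimation from all pairwise comparisons of three items, with one score fixed at zero.

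## 8 Conclusion

When the curvature of the agents' losses is private and irreducible, randomization offers nothing in expectation beyond the choice of a dictator. For least squares, this determines the statistical value of truthful collaboration and the asymptotically optimal approximation ratio.

Our theorems use a common set of possible reports. They do not cover different public constraints for different agents, or agents who can withhold features but cannot invent them. Example 3 is a population statement and does not settle the finite-sample dictatorship conjecture of Dekel et al. (2010). A quantitative form of Theorem 2 would also be useful.

# Supplementary Materials

## A Loss Geometry

This appendix concerns a single agent. Let $K_w=\ker J(\theta(w))^\top$. These are the weight vectors $a$ for which $\theta(w)$ is a stationary point of $L_a$. In particular, $w\in K_w$.

### A.1 Minimizers

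**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) The map $\theta$ is smooth, with $D\theta(w)=-H_w^{-1}J(\theta(w))^\top$. The function $h$ is concave, $\nabla h=g$, and $Dg$ has rank $d$.*

*(b) The types with minimizer $\theta(w)$ are exactly those in $U\cap K_w$.*

*(c) If $a\in K_w$, then $\langle a,g(w')-g(w)\rangle=O(|a|\,|w'-w|^2)$.*

*Proof.* For (a), apply the implicit function theorem to $J(\theta)^\top w=0$. By continuity, $\theta$ coincides with the local solution. The function $h$ is a minimum of linear functions, and stationarity gives $\nabla h=g$. Finally, $Dg=-JH_w^{-1}J^\top$.

For (b), one inclusion is stationarity. For the other, let $w'\in U\cap K_w$. The point $\theta(w)$ is stationary for every type on the segment $[w,w']$. The types on this segment that it minimizes form a closed set, by continuity. They also form a relatively open set, by local uniqueness in the implicit function theorem. Hence they fill the segment.

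For (c), the left side equals $L_a(\theta(w'))-L_a(\theta(w))$. Apply Taylor's theorem, using $\nabla L_a(\theta(w))=0$. ∎

By (a), $\theta$ is a submersion. Hence $U$ is covered by countably many charts with coordinates $(\vartheta,\xi)$ ranging over a product of balls, where $\vartheta=\theta(w)$. We say that a function *depends only on the minimizer* if, in each chart, it agrees almost everywhere with a function of $\vartheta$.

### A.2 Rigidity

**Proposition 1.** *Suppose that $d\ge2$ and Assumptions 1 and 2 hold. Let $f:U\to\mathbb R$ be concave, and suppose that $\nabla f$ depends only on the minimizer. Then $\nabla f=pg+k$ almost everywhere, for constants $p\in\mathbb R$ and $k\in\mathbb R^N$.*

*Proof.* In a chart, write $\nabla f=F(\vartheta)$, with $F$ locally bounded. Derivatives of $F$ are taken in the sense of distributions.

**Step 1: Symmetry.** The Hessian of $f$ is symmetric. By Lemma 1(a), the matrix
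$$DF(\vartheta)\,H_{(\vartheta,\xi)}^{-1}J(\vartheta)^\top \tag{3}$$
is therefore symmetric. Testing (3) against a test function of $\vartheta$ gives a smooth function of $\xi$. So symmetry holds for each fixed $\xi$.

**Step 2: Linear Algebra.** Fix $\vartheta_0$ in the chart. By Lemma 1(b), there are finitely many $\xi_i$ such that the types $(\vartheta_0,\xi_i)$ span $\ker J(\vartheta_0)^\top$. Let $\Lambda(\vartheta)$ be the linear map that sends $Z\in\mathbb R^{N\times d}$ to the antisymmetric parts of the matrices $ZH_{(\vartheta,\xi_i)}^{-1}J(\vartheta)^\top$.

Suppose that $\Lambda(\vartheta_0)Z=0$, and write $H_i=H_{(\vartheta_0,\xi_i)}$. Since $H_i^{-1}J^\top$ is onto, symmetry places the range of $Z$ inside the range of $J$. Thus $Z=JW$ for some $W$. Each $WH_i^{-1}$ is then symmetric, and hence so is each $H_iW$.

The Hessian at $\vartheta_0$ is linear in the type, so $H_wW$ is symmetric for every $w$ with minimizer $\vartheta_0$. Assumption 2 makes $W$ a scalar. Therefore $\ker\Lambda(\vartheta_0)=\mathbb RJ(\vartheta_0)$.

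For $\vartheta$ near $\vartheta_0$, the kernel of $\Lambda(\vartheta)$ has dimension at most one and contains $J(\vartheta)$. Let $\Pi(\vartheta)$ be the orthogonal projection onto this line. The operator $\Lambda^*\Lambda+\Pi$ is smooth and invertible, and it fixes the range of $\Pi$. Step 1 gives
$$(\Lambda^*\Lambda+\Pi)DF=\Pi\,DF .$$
Multiplying by the inverse yields $DF=\Pi\,DF$. That is, $DF=pJ$ for a scalar distribution $p$.

**Step 3: The Scalar Is Constant.** Equality of the mixed derivatives of $F$ gives
$$(\partial_rp)\,\partial_s\ell=(\partial_sp)\,\partial_r\ell\qquad(r\ne s).$$
Multiply by a smooth left inverse of $J$, whose columns are the vectors $\partial_r\ell$. Since $d\ge2$, we obtain $\nabla p=0$. Hence $\nabla f=pg+k$ locally.

The map $g$ is nonconstant on every open set, so the constants agree on overlapping neighborhoods. Since $U$ is connected, they are global. ∎

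### A.3 Verification of the Examples

By Lemma 1(b) and linearity, the hypothesis of Assumption 2 makes $\nabla^2L_a(\vartheta)W$ symmetric for every signed weight vector $a$ with $\nabla L_a(\vartheta)=0$.

Suppose these Hessians include a nonzero multiple of $xx^\top$ for each $x$ in a connected set. Symmetry of $xx^\top W$ makes each nonzero $x$ an eigenvector of $W^\top$. Connectedness forces a single eigenvalue, so $W$ is a scalar. It therefore suffices to produce these Hessians.

**Example 1.** Here $\theta=\Sigma^{-1}b$ and $H_w=2\Sigma$, and $J$ contains the block $-2I_d$. The weight vector $(xx^\top,xx^\top\vartheta)$ has zero gradient at $\vartheta$ and Hessian $2xx^\top$.

**Example 2.** The losses have positive definite Hessians. For $y\ne y'$, we have $\nabla\ell_{x,y}-\nabla\ell_{x,y'}=(y'-y)x$, so $J$ has rank $d$. Put signed weights on $(x,y)$ and $(x,y')$ with total weight one and mean label $\psi'(x^\top\vartheta)$. The gradient vanishes, and the Hessian is $\psi''(x^\top\vartheta)xx^\top$.

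**Example 3.** Let $\phi(t)=\mathbb E|t-Z|$ for $Z\sim\mathcal N(0,1)$. The loss is $\sum_{x,k}w_{x,k}\,\phi(x^\top\beta-k)$, which is coercive and has a positive definite Hessian. The types form an open convex cone in the subspace where $\sum_kw_{x,k}$ does not depend on $x$. We use coordinates on this subspace.

Since $\phi''>0$ and $\phi'''(t)=-t\phi''(t)$, the curve $t\mapsto(\phi'(t),\phi''(t))$ is strictly concave. Its three points at $t=x^\top\vartheta-k$ are therefore affinely independent. Consequently, signed weights on the single feature $x$ that sum to zero can produce gradient $sx$ and Hessian $s'xx^\top$, for any real $s,s'$. This gives both the rank condition and irreducibility.

## B Proofs for General Losses

### B.1 Truthfulness and Concavity

**Lemma 2.** *Let $M$ be truthful.*

*(a) For fixed $w_{-j}$, the function $w_j\mapsto\langle w_j,M(w_j,w_{-j})\rangle$ is concave, and $M(w_j,w_{-j})$ is a supergradient at $w_j$.*

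*(b) If $M$ agrees almost everywhere with a continuous map, then it agrees with that map everywhere.*

*Proof.* The function in (a) is the minimum over $w_j'$ of the linear functions $\langle\cdot,M(w_j',w_{-j})\rangle$. At $w_j$, the minimum is attained by $w_j'=w_j$.

For (b), first let $n=1$. A concave function whose gradient agrees almost everywhere with a continuous map is continuously differentiable. Its only supergradient at each point is the value of that map.

In general, suppose that equality holds for every $(w_1,\dots,w_{j-1})$ and almost every $(w_j,\dots,w_n)$. Fubini's theorem and the case $n=1$ extend it to every $(w_1,\dots,w_j)$ and almost every $(w_{j+1},\dots,w_n)$. Induction on $j$ finishes the proof. ∎

### B.2 Two Agents

In this subsection, $M(u,v)$ is truthful and unanimous, $c_1=\langle u,M\rangle$ and $c_2=\langle v,M\rangle$. We also write $r(u,v)=c_1(u,v)-h(u)$.

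**Lemma 3 (Near Agreement).** *The map $M$ is locally bounded, and*
$$r(u,v)=O(|u-v|^2),\qquad \langle a,M(u,v)-g(u)\rangle=O(|a|\,|u-v|^2)\quad\text{for }a\in K_v. \tag{4}$$

*Proof.* Apply truthfulness to agent 1 and then to agent 2, each with type $w$. This gives
$$\langle w,M(u,v)\rangle\ge\langle w,M(w,v)\rangle\ge\langle w,M(w,w)\rangle=h(w)\qquad(w\in U). \tag{5}$$
Each agent can also copy the other's report, so
$$c_1(u,v)\le\langle u,g(v)\rangle,\qquad c_2(u,v)\le\langle v,g(u)\rangle. \tag{6}$$

Take $w=u\pm\tau e_i$ in (5), with $\tau>0$ small. Together with (6), this bounds each coordinate of $M$ locally. Next, $0\le r\le\langle u,g(v)-g(u)\rangle$, so Lemma 1(c) gives the first estimate.

For the second, let $a\in K_v$ be a unit vector. Choose $\tau>0$, uniformly for $v$ in a compact set, so that $v\pm\tau a\in U$. By Lemma 1(b), $h(v\pm\tau a)=\langle v\pm\tau a,g(v)\rangle$. Now (5) and (6) yield
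$$\tau\,|\langle a,M-g(v)\rangle|\le\langle v,M-g(v)\rangle\le\langle v,g(u)-g(v)\rangle .$$
By Lemma 1(c), both the right side and $\langle a,g(u)-g(v)\rangle$ are $O(|u-v|^2)$. ∎

**Proposition 2 (Only Minimizers Matter).** *For almost every $u$, the map $M(u,\cdot)$ depends only on the minimizer. The same holds with the agents exchanged.*

*Proof.*

**Step 1: Weak Derivatives.** For fixed $v$, the function $c_1$ is concave in $u$, and hence continuous. For fixed $u$, the map $M(u,\cdot)$ agrees almost everywhere with the gradient of a concave function, so $c_1(u,\cdot)$ is measurable. It follows that $c_1$ is jointly measurable.

The set where $\nabla_uc_1$ does not exist is measurable and has null sections, and $M=\nabla_uc_1$ outside it. Thus $M$ is measurable. By Lemma 3 and the same argument for $c_2$, identity (1) holds in the sense of distributions on $U^2$. All derivatives below are taken in this sense.

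**Step 2: The Transport Identity.** Let $\mathcal E=(u-v)\cdot\nabla_u$ and $\Psi=\nabla_vc_1$. By (1),
$$\mathcal Ec_1=\langle u-v,M\rangle=c_1-c_2 .$$
Applying $\nabla_v$ gives
$$\mathcal E\Psi-\nabla_uc_1=\Psi-\nabla_vc_2 .$$
The two gradients cancel by (1), so $\mathcal E\Psi=\Psi$.

For $0<t\le1$, let $T_t(u,v)=(v+t(u-v),v)$. This is an invertible linear map, and it sends $U^2$ into itself because $U$ is convex. We have
$$\frac{d}{dt}\big(t^{-1}\,\Psi\circ T_t\big)=t^{-2}\,(\mathcal E\Psi-\Psi)\circ T_t=0 .$$
Hence $\Psi\circ T_t=t\Psi$, which is (2).

**Step 3: Passing to Agreement.** We have $\nabla_ur=M-g(u)$ and $\nabla_vr=\Psi$. The chain rule and Step 2 give
$$t\,\Psi=\nabla_v(r\circ T_t)-(1-t)\,(\nabla_ur)\circ T_t. \tag{7}$$

Let $a(v)$ be a smooth vector field on an open subset of $U$, with $a(v)\in K_v$. Pair (7) with $a(v)\chi(u,v)$, where $\chi$ is a test function. The right side becomes
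$$-\int(r\circ T_t)\,\operatorname{div}_v(a\chi)\;-\;(1-t)\int\chi\,\big\langle a,(\nabla_ur)\circ T_t\big\rangle .$$
On the support of $\chi$, the two components of $T_t(u,v)$ stay in a compact subset of $U$ and differ by $O(t)$. By (4), both integrals are $O(t^2)$. Dividing by $t$ and letting $t\to0$ gives
$$(a(v)\cdot\nabla_v)\,c_1=0 .$$

**Step 4: Conclusion.** Applying $\nabla_u$ yields $(a(v)\cdot\nabla_v)M=0$. In a chart $(\vartheta,\xi)$ for $v$, each coordinate field of $\xi$ lies in $\ker D\theta=K_v$. So in that chart $M$ agrees almost everywhere with a function of $(u,\vartheta)$. Fubini's theorem, applied in countably many charts, proves the claim. The argument is symmetric in the two agents. ∎

**Proposition 3.** *Theorem 1 holds for $n=2$.*

*Proof.* Apply Propositions 1 and 2, followed by Lemma 2(b) with one agent. We obtain sets $U_1,U_2\subseteq U$ of full measure such that
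$$M(u,v)=p(v)g(u)+k(v)\quad(v\in U_2),\qquad M(u,v)=q(u)g(v)+k'(u)\quad(u\in U_1).$$
For $u,u'\in U_1$ and $v,v'\in U_2$, taking a double difference gives
$$\big(p(v)-p(v')\big)\big(g(u)-g(u')\big)=\big(q(u)-q(u')\big)\big(g(v)-g(v')\big).$$
If $p(v)\ne p(v')$, then $g(U_1)$ lies in a line. By continuity, so does $g(U)$. This contradicts $\operatorname{rank}Dg=d\ge2$, so $p$ is constant.

Comparing the two formulas at one point $u_0\in U_1$ shows that $k(v)$ equals $q(u_0)g(v)$ plus a constant. Thus
$$M(u,v)=p\,g(u)+q\,g(v)+k_0$$
almost everywhere, with $q=q(u_0)$. By Lemma 2(b), this holds everywhere.

Since $g$ is nonconstant, unanimity gives $p+q=1$ and $k_0=0$. Finally, $\langle u,g(u')-g(u)\rangle>0$ whenever $\theta(u')\ne\theta(u)$, so truthfulness gives $p,q\ge0$. ∎

### B.3 Proof of Theorem 1

A random dictatorship is truthful and unanimous. We prove the converse by induction. The case $n=1$ is immediate, and $n=2$ is Proposition 3. Let $n\ge3$.

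**Step 1: Merging Two Agents.** The map $(w,w_3,\dots,w_n)\mapsto M(w,w,w_3,\dots,w_n)$ is unanimous. It is truthful, because the first two reports can be changed one at a time. By induction, it equals $q\,g(w)+R$, where $R=\sum_{j\ge3}p_jg(w_j)$ and $(q,p_3,\dots,p_n)$ is a fixed probability vector.

**Step 2: Separating Them.** Fix $w_3,\dots,w_n$. The map
$$(u,v)\longmapsto\frac{M(u,v,w_3,\dots,w_n)-R+g(u)}{1+q}$$
is truthful and unanimous. Proposition 3 applies to arbitrary vector-valued maps, so
$$M=s\,g(u)+(q-s)\,g(v)+R$$
for a scalar $s=s(w_3,\dots,w_n)$. Truthfulness for the first two agents gives $0\le s\le q$.

**Step 3: The Split Is Constant.** Fix $j\ge3$, and regard $s$ as a function of $w_j$ alone. Truthfulness for agent $j$ gives, for all $u,v$,
$$\big(s(w_j)-s(w_j')\big)\,\langle w_j,g(u)-g(v)\rangle\le p_j\langle w_j,g(w_j')-g(w_j)\rangle .$$
The right side is $O(|w_j'-w_j|^2)$ by Lemma 1(c).

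Take $v=w_j$ and any $u$ with a different minimizer, so that the inner product on the left is positive. Exchanging $u$ and $v$ reverses its sign. Hence
$$|s(w_j')-s(w_j)|=O(|w_j'-w_j|^2).$$
So $s$ has zero derivative in $w_j$ everywhere. This holds for each $j\ge3$, and $s$ is constant. ∎

### B.4 Reports That Contain More Than the Type

Suppose that reports are datasets, that each type is realized up to scale, and that the mechanism is truthful and unanimous on datasets. Select one dataset for each ray of types. Theorem 1 gives a probability vector $p$ for the resulting loss map.

Now take any profile of datasets. For each agent $j$, change her selection on one ray so that it includes her dataset in this profile. The new loss map is truthful and agrees almost everywhere with the old one. By Lemma 2(b), it agrees everywhere. Thus the same $p$ describes every profile of datasets.

### B.5 Proof of Theorem 2

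Suppose the theorem fails. Then there are counterexamples with loss maps $M_k$, sizes $m_k\to\infty$ and tolerances $\eta_k\to0$.

**Step 1: Boundedness.** Consider reports in a compact subset of $\mathcal T$, and let $\gamma>0$ be a lower bound on their coordinates. Since $M_k\ge0$, each such report $w$ satisfies $\gamma\|M_k\|_1\le\langle w,M_k\rangle$. Let $B_i$ be the maximum of $\|M_k\|_1$ over profiles with at most $i$ distinct reports from this subset.

Approximate unanimity gives $B_1\le(\max h+\eta_k)/\gamma$. For $i\ge2$, let the agents reporting $w$ switch, one at a time, to another report in the profile. Approximate truthfulness gives $B_i\le(B_{i-1}+n\eta_k)/\gamma$. So the $M_k$ are uniformly bounded on compact sets.

**Step 2: A Limit Map.** For each $w\in\mathcal T$, choose $w^k\in\mathcal T_{m_k}$ with $w^k\to w$. Fix a nonprincipal ultrafilter $\omega$ and define
$$M(w_1,\dots,w_n)=\lim_\omega M_k(w_1^k,\dots,w_n^k).$$
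Extend $M$ to $U^n$ by ignoring scale. This map is truthful.

At a unanimous profile, $\langle w',M(w,\dots,w)\rangle\ge h(w')$ for every $w'\in U$, with equality at $w'=w$. Hence $M(w,\dots,w)=\nabla h(w)=g(w)$. By Theorem 1, $M$ is a random dictatorship, with some vector $p$.

**Step 3: Contradiction.** Each $M_k$ violates the claimed bound for this $p$ at some profile $(v_1^k,\dots,v_n^k)\in\mathcal K^n$. Let $v_j=\lim_\omega v_j^k$. For agent $j$, replace the sequence chosen for the single type $v_j$ by $(v_j^k)$.

The new limit map is truthful and agrees almost everywhere with $M$. By Lemma 2(b), it equals $M$. Yet at $(v_1,\dots,v_n)$ it differs from $M$ by at least $\varepsilon$, a contradiction. ∎

## C Proofs for the Linear Model

### C.1 Proof of Theorem 3

Since $m\ge d$, every pair $(\Sigma,b)\in\mathcal D\times\mathbb R^d$ is the type of a dataset. Theorem 1, Example 1 and Appendix B.4 give the two moment identities.

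Conditionally on the data, these identities imply
$$\mathbb E\|\hat\beta-\beta_0\|_{\Sigma_0}^2=\sum_jp_j\|\theta_j-\beta_0\|_{\Sigma_0}^2 .$$
Let $X_j$ be the design matrix of agent $j$. The inverse Wishart mean is $\mathbb E(X_j^\top X_j)^{-1}=\Sigma_0^{-1}/(m-d-1)$. Therefore
$$\mathbb E\|\theta_j-\beta_0\|_{\Sigma_0}^2=\sigma^2\,\mathbb E\operatorname{Tr}\big(\Sigma_0(X_j^\top X_j)^{-1}\big)=\frac{\sigma^2d}{m-d-1}.$$
Since $p$ does not depend on the data, the result follows. ∎

### C.2 Proof of Theorem 4

Every $\Sigma_j$ has trace one, so its eigenvalues lie in $[\rho,\lambda]$, where $\lambda=1-(d-1)\rho$. Note that $1+\lambda/\rho=1/\rho-d+2$.

**Upper Bound.** Let $\beta^\star$ minimize the total loss, and let $\bar\Sigma=n^{-1}\sum_j\Sigma_j$. The total loss at $\beta$ is $\mathrm{OPT}+n\|\beta-\beta^\star\|_{\bar\Sigma}^2$. Since $\bar\Sigma\preceq(\lambda/\rho)\Sigma_j$, uniform random dictatorship has expected total loss
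$$\mathrm{OPT}+\sum_j\|\theta_j-\beta^\star\|_{\bar\Sigma}^2\le\mathrm{OPT}+\frac\lambda\rho\sum_j\|\theta_j-\beta^\star\|_{\Sigma_j}^2\le\Big(1+\frac\lambda\rho\Big)\mathrm{OPT}.$$

**Lower Bound.** Let $\Sigma\succ\rho I_d$ have trace one. By the Schur–Horn theorem, there is an orthogonal $m\times m$ matrix $O$ such that $O\operatorname{diag}(\Sigma,0)O^\top$ has constant diagonal. Then
$$X=\sqrt m\;O\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}$$
has unit-norm rows and second moment $\Sigma$. With labels $X\vartheta$, its loss is $\|\beta-\vartheta\|_\Sigma^2$.

Up to scale, these datasets realize every type in Example 1 with
$$\mathcal D=\{\Sigma\succ0:\ \Sigma\succ\rho\operatorname{Tr}(\Sigma)I_d\}.$$
A truthful mechanism with finite ratio is unanimous on them, because identical reports give $\mathrm{OPT}=0$. By Theorem 1 and Appendix B.4, it has the loss map of a random dictatorship. Relabel the agents so that $p_1\ge1/n$.

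Give agent 1 the minimizer $e_1$ and a second moment tending to $\operatorname{diag}(\rho,\lambda,\rho,\dots,\rho)$. Give every other agent the minimizer $0$ and a second moment tending to $\operatorname{diag}(\lambda,\rho,\dots,\rho)$. The total loss at $\beta=0$ tends to $\rho$. The mechanism's expected total loss tends to
$$p_1(n-1)\lambda+(1-p_1)\rho\ \ge\ \Big(1-\frac1n\Big)(\lambda+\rho).$$
Dividing by $\rho$ gives the lower bound.

A mechanism on all unit-norm designs restricts to each of these domains. Letting $\rho\to0$ shows that its ratio is infinite. ∎

## D Proofs for the GLM

We prove Theorem 5. If $d\ge2$ and $\mathcal X$ is connected, the claim follows from Theorem 1 and Example 2.

For the converse, note that $\ell_{x,y}-\ell_{x,y'}=(y'-y)x^\top\beta$ and that $\mathcal X$ spans $\mathbb R^d$. The loss map therefore determines $\mathbb E\hat\beta$. Assumption 1 does not use connectedness, so $\theta(U)$ is open. It thus suffices to find a truthful and unanimous rule whose output is not a fixed convex combination of the minimizers.

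**Case 1: $d=1$.** Output $\min_j\theta(w_j)$. An agent who does not already obtain her minimizer can only move the output farther from it. By convexity, this cannot lower her loss.

**Case 2: $\mathcal X$ Is Not Connected.** Write $\mathbb R^d=E\oplus F$ with $\mathcal X\subset E\cup F$. In the dual coordinates $\beta=(\beta_E,\beta_F)$, every loss is a function of $\beta_E$ plus a function of $\beta_F$. Output the first block of $\theta(w_1)$ and the second block of $\theta(w_2)$. Each of these two agents obtains her optimum on the only block she can affect, and the other agents have no influence.

Both rules are unanimous, and neither is a fixed convex combination of the minimizers on the open set $\theta(U)^n$. ∎
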